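# A Necessary and Sufficient Condition for the Statistical Efficiency of Network Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network gradient descent (NGD) lets $M$ clients, each holding $n$ observations, fit a common model over a directed network. Wu, Huang and Wang (2022) gave sufficient conditions for the NGD estimator to be asymptotically equivalent to the global estimator. We give a condition that is both necessary and sufficient. In fixed dimension, it applies to every network, to smooth convex losses, to homogeneous and heterogeneous data, and to every $n\ge1$. For homogeneous data and weighting matrix $W$, it says that the stationary distribution of $W$ is asymptotically uniform in chi-square distance, and that the learning rate times the Frobenius norm of $(I-W)^+$ vanishes. For example, a random network of in-degree $D\ge2$ is efficient exactly when $D\to\infty$ and the learning rate is $o(M^{-1/2})$. For fixed $D$, its relative efficiency at such learning rates is $1-1/D$. We also obtain a two-sided risk bound for locally over-parameterized linear regression, where even a doubly stochastic network can be statistically unbalanced.

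## 1. INTRODUCTION

This article concerns the statistical efficiency of gradient descent on a communication network. The problem has two ingredients. One is a sample of size $N=nM$, split among $M$ clients who cannot pool their data. The other is a directed network with a row stochastic weighting matrix $W$. In the NGD algorithm, each client repeatedly averages the estimates of its neighbours and takes a local gradient step with learning rate $\alpha$. We ask when the limit is as good as the global estimator computed from the pooled sample.

The numerical side of this question is well developed. For symmetric $W$, Yuan et al. (2016) and Larsson and Michelusi (2025) bounded the limiting error in terms of the learning rate and the spectral gap. Versini et al. (2026) derived its first-order expansion in $\alpha$. Vogels et al. (2022) and Takezawa et al. (2026) showed that the whole spectrum of $W$ matters for stochastic gradient noise. On a fixed directed network, Chen and Sayed (2013, 2015) showed that the algorithm targets a loss weighted by the stationary distribution of $W$. Towfic et al. (2016) expressed the risk for streaming data through that distribution.

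On the statistical side, Richards and Rebeschini (2019) obtained optimal rates when local samples are large. Ji et al. (2021) obtained nearly optimal rates for sparse regression without a local sample size condition. Gu and Chen (2024) and Li et al. (2026) developed inference for decentralized stochastic gradient descent. Schnoor et al. (2026) studied least squares with a graph Laplacian penalty in large dimension.

The closest work is Wu, Huang and Wang (2022), hereafter WHW. They measure the imbalance of a network by $\operatorname{SE}(W)=\|W^\top\mathbf 1-\mathbf 1\|/\sqrt M$. Their main theorems bound the distance to the global estimator by $\operatorname{SE}(W)+\alpha$ times the dispersion of the local data. Treating the gap of the network as a constant, they deduce efficiency when $\operatorname{SE}(W)+\alpha=o(N^{-1/2})$, or $o(M^{-1/2})$ for homogeneous data. Wu et al. (2025) proved bounds in the same two quantities under local conditions, with $M=o(n^4)$. Table 1 compares these results from three aspects.

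**Table 1.** DSM: doubly stochastic matrix. HOMO/HETE: homogeneous/heterogeneous data.

| Literature | Network | Data | Type of result |
|---|---|---|---|
| Yuan et al. (2016); Larsson and Michelusi (2025); Versini et al. (2026) | Symmetric DSM | Fixed losses | Bound or expansion for the numerical bias |
| Chen and Sayed (2013, 2015); Towfic et al. (2016) | Fixed, directed | Streaming | Weighted limit and its risk |
| Richards and Rebeschini (2019) | DSM | HOMO, large $n$ | Optimal rate |
| Gu and Chen (2024) | DSM | HETE, restricted $M$ | Sufficient for efficiency |
| WHW; Wu et al. (2025) | Small $\operatorname{SE}(W)$, with a gap | HOMO/HETE | Sufficient for efficiency |
| **This article** | **Arbitrary** | **HOMO/HETE, $n\ge1$** | **Necessary and sufficient** |

Our main result, Theorem 2, gives one explicit deterministic quantity that vanishes if and only if NGD is efficient. To our knowledge, no such characterization was available, even for symmetric networks. For homogeneous data and a constant gap, it relaxes $\operatorname{SE}(W)=o(M^{-1/2})$ to $\operatorname{SE}(W)=o(1)$. It also shows that $\alpha=o(M^{-1/2})$ cannot be relaxed on any network. Three further results accompany it. Theorem 1 is a deterministic two-sided bound that implies the main theorems of WHW. Theorem 3 gives the exact efficiency loss of an unbalanced network. Theorem 4 treats a diverging dimension and identifies a second source of imbalance.

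Section 2 states the results, Section 3 evaluates them in concrete settings, and Section 4 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Network Gradient Descent

Client $m$ holds the observations $\{Z_i:i\in\mathcal S_m\}$ and the loss $\mathcal L_m(\theta)=n^{-1}\sum_{i\in\mathcal S_m}\ell(\theta;Z_i)$, where $\theta\in\mathbb R^p$ and $M\ge2$. Dots denote derivatives in $\theta$. The global estimator $\widehat\theta_{\rm ge}$ minimizes $\sum_m\mathcal L_m$. For any row stochastic $W=(w_{mk})$, the NGD algorithm is

$$\widetilde\theta^{(t,m)}=\sum_k w_{mk}\widehat\theta^{(t,k)},\qquad \widehat\theta^{(t+1,m)}=\widetilde\theta^{(t,m)}-\alpha\dot{\mathcal L}_m(\widetilde\theta^{(t,m)}).\tag{2.1}$$

A *stable solution* is a fixed point $\widehat\theta^*\in\mathbb R^{Mp}$ of (2.1), with blocks $\widehat\theta^{(m)}$. Write $I^*\theta=\mathbf 1\otimes\theta$, and let $g(\theta)\in\mathbb R^{Mp}$ stack the gradients $\dot{\mathcal L}_m(\theta)$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal B(\theta,r)$ for a closed ball. An $M\times M$ matrix acts on $\mathbb R^{Mp}$ through its Kronecker product with $I_p$, but its Frobenius norm is that of the $M\times M$ matrix.

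Put $A=I-W$ and $J=\mathbf 1\mathbf 1^\top/M$. Call $W$ *connected* if it has a unique stationary distribution $\pi$, or equivalently if $\ker A=\operatorname{span}(\mathbf 1)$. Every irreducible $W$ is connected. For connected $W$, let $G=A^+$ be the Moore–Penrose inverse, and define

$$\tau=\|G\|,\qquad \Pi=\mathbf 1\pi^\top,\qquad \rho^2=M\|\pi\|^2,\qquad \chi^2=\rho^2-1=M\|\pi-\mathbf 1/M\|^2 .$$

Thus $1/\tau$ is the smallest positive singular value of $I-W$, which is the gap used by WHW.

### 2.2. Numerical Convergence

We first treat the data as fixed. No individual loss needs to be strongly convex, and the network need not be balanced.

**Theorem 1.** (Numerical Convergence and a Two-Sided Bound) *Let $W$ be connected and the losses twice continuously differentiable. Assume that $0\preceq\ddot{\mathcal L}_m\preceq LI_p$, and that $\sum_m\pi_m\ddot{\mathcal L}_m(\theta_m)\succeq\mu I_p$ for some $\mu>0$ and all $\theta_1,\dots,\theta_M$. With $\kappa=L/\mu$, assume*

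$$2\alpha L\kappa\rho\tau\min\{\|W\|,18\rho^2\}\le1.\tag{2.2}$$

*Then NGD converges linearly, from every initial value, to a unique stable solution. For every $\vartheta\in\mathbb R^p$,*

$$\tfrac25\,\mathcal D(\vartheta)\le\|\widehat\theta^*-I^*\vartheta\|\le5\kappa\rho\,\mathcal D(\vartheta),\qquad \mathcal D(\vartheta)=\frac{\|\Pi g(\vartheta)\|}{L\rho}+\alpha\|Gg(\vartheta)\|.$$

The proof is in Appendix B.1. There we also check that the hypotheses of Theorems 2 and 3 of WHW imply ours. Their conclusions then follow from

$$\mathcal D(\widehat\theta_{\rm ge})\le\tau\{\operatorname{SE}(W)/L+\alpha\}\,\|g(\widehat\theta_{\rm ge})\|.\tag{2.3}$$

Inequality (2.3) aligns the local gradients with the worst direction of the network. For random data this can lose a factor of order $\sqrt M$, and the next subsection removes that loss.

### 2.3. The NGD Estimator versus the Global Estimator

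Let $p$ be fixed and $N\to\infty$. The quantities $n\ge1$, $M\ge2$, $\alpha\in(0,1]$ and $W$ are deterministic and may vary arbitrarily with $N$. So may the distributions of the observations. Put $b_m=E\dot{\mathcal L}_m(\theta_0)$ and $\Omega_m=E\ddot{\mathcal L}_m(\theta_0)$, and let $b$ stack the $b_m$. We assume the following for constants $r\in(0,\infty]$ and $C_0,\lambda_0>0$.

**(C1)** The $Z_i$ are independent. On $\mathcal B(\theta_0,r)$, the loss $\ell(\cdot;z)$ is convex and twice continuously differentiable, with
$$\|\dot\ell(\theta_0;z)\|\le F(z),\qquad\|\ddot\ell(\theta;z)\|\le F(z),\qquad\|\ddot\ell(\theta;z)-\ddot\ell(\theta_0;z)\|\le F(z)\|\theta-\theta_0\|,$$
where $EF^4(Z_i)\le C_0^4$.

**(C2)** $\sum_mb_m=0$ and $\bar\Omega=M^{-1}\sum_m\Omega_m\succeq\lambda_0I_p$.

**(C3)** $\operatorname{cov}\{\dot\ell(\theta_0;Z_i)\}\succeq\lambda_0I_p$ for every $i$.

Under standard moment and nondegeneracy assumptions, these conditions cover linear and logistic regression with $r=\infty$, and Poisson regression with finite $r$. Minimizers are taken over $\mathcal B(\theta_0,r)$. Homogeneous data have $b=0$.

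Following WHW, we call NGD *efficient* if a stable solution exists with probability tending to one and satisfies $\|\widehat\theta^*-I^*\widehat\theta_{\rm ge}\|/\sqrt M=o_p(N^{-1/2})$. Define

$$\mathcal R=\chi^2+\alpha^2\|G\|_F^2+N\Big\|\sum_m\pi_mb_m\Big\|^2+n\alpha^2\|Gb\|^2,\tag{2.4}$$

and set $\mathcal R=\infty$ if $W$ is not connected.

**Theorem 2.** (Necessary and Sufficient Condition for Efficiency) *Under (C1)–(C3), NGD is efficient if and only if $\mathcal R\to0$. More precisely:*

*(a) Suppose $\mathcal R\to0$. With probability tending to one, NGD converges linearly to the same stable solution from all initial values in $\mathcal B(\theta_0,r/4)$. This solution satisfies*
$$N\|\widehat\theta^*-I^*\widehat\theta_{\rm ge}\|^2/M=O_p(\mathcal R).$$

*(b) There is $c>0$, depending only on $(p,r,C_0,\lambda_0)$, such that for all large $N$, with probability at least $c$, every stable solution satisfies*
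$$N\|\widehat\theta^*-I^*\widehat\theta_{\rm ge}\|^2/M\ge c\min\{1,\mathcal R\}.$$

The proof is in Appendix B.2. The first two terms of (2.4) come from sampling noise. The term $\chi^2$ is the cost of weighting clients unequally, and $\alpha^2\|G\|_F^2$ is the cost of their disagreement. The last two terms are the corresponding costs of heterogeneity. The theorem assumes no gap, no bound on $\|W\|$, and no relation between $M$ and $n$. Local Hessians may be singular and unbounded.

**Corollary 1.** (Comparison with the Balance Measure of WHW) *Assume (C1)–(C3). On every network, efficiency requires $\alpha\sqrt M\to0$. If $b=0$ and $\tau=O(1)$, then $\operatorname{SE}(W)+\alpha\sqrt M\to0$ suffices, and in that case*
$$\|\widehat\theta^*-I^*\widehat\theta_{\rm ge}\|/\sqrt M=O_p\big[\{\operatorname{SE}(W)/\sqrt M+\alpha\}/\sqrt n\,\big].$$
*If also $\|W\|=O(1)$, this sufficient condition is necessary.*

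The corresponding rate in WHW is $\{\operatorname{SE}(W)+\alpha\}/\sqrt n$, so the network term improves by a factor $\sqrt M$. We next determine the loss when $\chi$ does not vanish. Let $\widehat\theta_\pi$ minimize $\sum_m\pi_m\mathcal L_m$.

**Theorem 3.** (Relative Efficiency of Unbalanced Networks) *Let the data be i.i.d. from a fixed distribution satisfying (C1)–(C3), and let $V$ be the asymptotic covariance of $\sqrt N(\widehat\theta_{\rm ge}-\theta_0)$. Suppose $W$ is connected, $\rho=O(1)$ and $\alpha\|G\|_F\to0$. Then NGD converges as in Theorem 2(a), and $\|\widehat\theta^*-I^*\widehat\theta_\pi\|/\sqrt M=o_p(N^{-1/2})$. If also $\max_m\pi_m\sqrt{M/n}\to0$, then for a uniformly chosen client $m$,*
$$\sqrt N(\widehat\theta^{(m)}-\theta_0)/\rho\to_d N(0,V).$$

The proof is in Appendix B.3. The relative efficiency is therefore $1/\rho^2$. A variance factor of this form is known for streaming data on a fixed network (Towfic et al., 2016). Here the sample is reused at every iteration, and the network may grow while $n$ stays bounded.

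### 2.4. Network Structures

We now apply the criterion to the three structures studied by WHW. In the *circle-type* network, client $m$ averages clients $m+1,\dots,m+D$ modulo $M$. In the *fixed-degree* network, each client averages $D$ other clients, sampled without replacement and independently of everything else.

**Proposition 1.** (Network Constants) *(a) For the circle-type network with $1\le D<M$, we have $\chi=0$ and $\|G\|_F^2\asymp M+M^2/D^2$.*

*(b) For the fixed-degree network with $2\le D<M$ and $M\to\infty$, the matrix $W$ is connected with probability tending to one, and*
$$\chi^2=\frac1{D-1}+o_p(1),\qquad\|G\|_F^2=O_p(M),\qquad\max_m\pi_m=o_p(M^{-1/2}).$$

The proof is in Appendix B.4. For fixed $D$, with self-loops allowed, the limit of $M\|\pi\|^2$ is due to Quattropani and Sau (2022, Proposition 3.2). We adapt their method to allow any $D$ and to bound $\|G\|_F$.

**Case 1 (Central-Client Network).** The centre averages all other clients, and they copy the centre. Its stationary weight is $1/2$, which gives $\chi^2=(M-2)^2/\{4(M-1)\}$. For $M\ge3$, NGD is never efficient.

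**Case 2 (Circle-Type Network).** If $b=0$, NGD is efficient if and only if $\alpha=o(\min\{M^{-1/2},D/M\})$. Thus $\operatorname{SE}(W)=0$ and $\alpha=o(M^{-1/2})$ do not suffice on a sparse circle.

With heterogeneous data, the placement of the clients matters too. Take $D=1$, $M$ even, and $b_m=\pm b_0$ for a fixed $b_0\ne0$. Alternating signs give $\|Gb\|^2\asymp M$, so the criterion is $\alpha=o(\min\{M^{-1},N^{-1/2}\})$. Two half-circles of constant sign give $\|Gb\|^2\asymp M^3$, so the criterion is $\alpha=o(M^{-1}N^{-1/2})$.

**Case 3 (Fixed-Degree Network).** We apply the theorems conditionally on $W$. If $b=0$, NGD is efficient if and only if $D\to\infty$ and $\alpha\sqrt M\to0$. The degree may grow arbitrarily slowly. By comparison, WHW show that $E\operatorname{SE}^2(W)=1/D-1/(M-1)$, so their balance condition holds in mean square only if $D/M\to1$. For fixed $D$, i.i.d. data and $\alpha\sqrt M\to0$, Theorem 3 gives relative efficiency $1-1/D$.

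### 2.5. Locally Over-Parameterized Problems

For $n<p<N$, WHW studied numerical convergence on two particular networks. Theorem 2 covers this regime when $p$ is fixed. We now let $p$ diverge in the model $Y_i=X_i^\top\theta_0+\varepsilon_i$, with loss $(Y_i-X_i^\top\theta)^2/2$. The $X_i$ are i.i.d. $N(0,I_p)$ and form the design matrix $\mathbf X$. The errors are i.i.d., independent of $\mathbf X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

Define the excess risk relative to ordinary least squares by
$$\mathcal E=\frac{E(\|\widehat\theta^*-I^*\theta_0\|^2\mid\mathbf X)/M}{E(\|\widehat\theta_{\rm ols}-\theta_0\|^2\mid\mathbf X)}-1.$$
Further define
$$u_m=\frac{1+\alpha(p/n)(G_{mm}-1)}{M\pi_m},\qquad \bar u=\frac1M\sum_mu_m,\qquad v^2=\frac1M\sum_m(u_m-\bar u)^2.$$
We write $x\asymp_py$ if both $x/y$ and $y/x$ are $O_p(1)$.

**Theorem 4.** (Statistical Efficiency in Diverging Dimension) *Suppose $\max\{n,\log M\}\le p=o(N)$, and $W$ is connected with $C_1^{-1}\le M\pi_m\le C_1$ for all $m$. There is $c_0>0$, depending only on $C_1$, such that the following holds whenever $\alpha\tau p/n\le c_0$. With probability tending to one, NGD converges linearly from every initial value, and*
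$$\mathcal E\asymp_p v^2+\alpha^2\|G\|_F^2.$$

The proof is in Appendix B.5. It also shows that the right side is of order $\chi^2+\alpha^2\|G\|_F^2$ when $p=O(\sqrt{nN})$. In that range, the criterion of Theorem 2 persists under the conditions of Theorem 4.

This range cannot be enlarged. Let $W=(J+\mathcal P)/2$, where the permutation matrix $\mathcal P$ places half the clients in 2-cycles and half in 3-cycles. Then $W$ is doubly stochastic and $G=\sum_{t\ge0}2^{-t}\mathcal P^t-2J$. Hence $\tau\le2$, and $G_{mm}+2/M$ equals $4/3$ or $8/7$. Take $\alpha=c_0n/(2p)$ and $p/\sqrt{nN}\to\infty$. Then $\chi=0$ and $\alpha\|G\|_F\to0$, but $v=c_0/21$, so the excess risk does not vanish. Clients whose information returns to them more often receive less weight.

## 3. NUMERICAL ILLUSTRATION

We evaluate our formulas at $M=200$, the size used in the simulations of WHW. No new simulations are reported.

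The central-client network has $\chi^2\approx49.3$. The circle with $D=1$ has $\|G\|_F^2=(M^2-1)/12$. For homogeneous data and $\alpha=0.005,0.01,0.02,0.05$, this gives $\mathcal R\approx0.08,0.33,1.33,8.33$. For the fixed-degree network, the limiting variance inflation $D/(D-1)$ is $2$ at $D=2$ and $1.2$ at $D=6$. This is consistent with their observation that degree six comes close to the global estimator.

## 4. CONCLUDING REMARKS

In fixed dimension and with independent observations, the quantity $\mathcal R$ decides whether NGD is efficient on any network. The relevant measure of balance is $\chi^2$, and the relevant measure of connectivity is $\|G\|_F$.

Two questions remain open. First, Theorem 4 requires a Gaussian design, comparable stationary weights and $\alpha\tau p/n\le c_0$, so it is not a characterization for all networks in diverging dimension. Second, our results concern the limit of the algorithm. We have not determined how many iterations are needed when the local Hessians are singular.

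## REFERENCES

Chen, J., and Sayed, A. H. (2013), "Distributed Pareto optimization via diffusion strategies," arXiv:1208.2503.

Chen, J., and Sayed, A. H. (2015), "On the learning behavior of adaptive networks, Part II: Performance analysis," arXiv:1312.7580.

Davidson, K. R., and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Fullmer, D., and Morse, A. S. (2018), "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," *IEEE Transactions on Automatic Control*, 63.

Gu, J., and Chen, S. X. (2024), "Statistical inference for decentralized federated learning," *Annals of Statistics*, 52, 2931–2955.

Ji, Y., Scutari, G., Sun, Y., and Honnappa, H. (2021), "Distributed sparse regression via penalization," arXiv:2111.06530.

Larsson, E. G., and Michelusi, N. (2025), "Unified analysis of decentralized gradient descent: a contraction mapping framework," arXiv:2503.14353.

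Li, X., Lei, Q., and Wu, W. B. (2026), "Beyond Gaussian calibration: local inference in decentralized SGD," arXiv:2611.28370.

Quattropani, M., and Sau, F. (2022), "On the meeting of random walks on random DFA," arXiv:2204.02827.

Richards, D., and Rebeschini, P. (2019), "Optimal statistical rates for decentralised non-parametric regression with linear speed-up," arXiv:1905.03135.

Schnoor, E., Tiomoko, M., and Jung, A. (2026), "A large-dimensional analysis of least-squares federated learning via generalized total variation minimization," arXiv:2610.20075.

Takezawa, Y., Koloskova, A., and Stich, S. U. (2026), "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

Towfic, Z. J., Chen, J., and Sayed, A. H. (2016), "Excess-risk of distributed stochastic learners," arXiv:1302.1157.

Versini, L., Mangold, P., and Dieuleveut, A. (2026), "Tight analysis of decentralized SGD: a Markov chain perspective," arXiv:2601.07021.

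Vogels, T., Hendrikx, H., and Jaggi, M. (2022), "Beyond spectral gap: the role of the topology in decentralized learning," *Advances in Neural Information Processing Systems*, 35.

Wu, S., Huang, D., and Wang, H. (2022), "Network gradient descent algorithm for decentralized federated learning," arXiv:2205.08364.

Wu, S., Wang, F., Gao, Y., and Wang, H. (2025), "Adaptive decentralized federated learning for robust optimization," arXiv:2512.02852.

Yuan, K., Ling, Q., and Yin, W. (2016), "On the convergence of decentralized gradient descent," *SIAM Journal on Optimization*, 26.

## APPENDIX A. TECHNICAL LEMMAS

For connected $W$, we have $GA=I-J$, $JG=0$, $G\pi=0$, $\Pi A=0$, $\|\Pi\|=\|\Pi\|_F=\rho$ and $\|\Pi-J\|=\|\Pi-J\|_F=\chi$. Also $\|I-\Pi\|\le\rho$, because $I-J$ and $\Pi-J$ have orthogonal ranges.

Throughout, $H=\operatorname{diag}(H_1,\dots,H_M)$ has symmetric $p\times p$ blocks. Suppose $\|H_m\|\le\Lambda_m$, and put $\Lambda=\operatorname{diag}(\Lambda_m)$. For every entrywise nonnegative $M\times M$ matrix $T$, the triangle inequality in each block gives
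$$\|THW\|\le\|T\Lambda W\|.\tag{A.1}$$
The vector $I^*\vartheta+d$ is a stable solution if and only if
$$Ad=-\alpha\{g(\vartheta)+H(d)Wd\},\qquad H_m(d)=\int_0^1\ddot{\mathcal L}_m\{\vartheta+t(Wd)_m\}\,dt.\tag{A.2}$$

The matrix $G$ has entries of both signs, so (A.1) does not apply to it. The first lemma factors $G$ through a nonnegative matrix. This is what removes all assumptions on $\|W\|$.

**Lemma 1.** *(a) For any $W$ and $s>0$, the matrix $K_s=s(sI+A)^{-1}$ is row stochastic, $K_sA=AK_s=s(I-K_s)$, and $K_sW\le(1+s)K_s$ entrywise.*

*(b) For connected $W$, we have $\tau\ge1/2$, $\|G\|_F^2\ge M/8$, and $\chi/(\rho\tau)\le\operatorname{SE}(W)\le\|A\|\chi/\rho$.*

*(c) For connected $W$ and $s=1/(2\rho\tau)$,*
$$\|GHW\|\le3\rho\tau\|K_s\Lambda W\|,\qquad\|K_sW\|\le6\rho,\qquad\|K_sW\|_F\le6\rho\|G\|_F/\tau.$$

*Proof.* (a) Use $K_s=s\sum_{t\ge0}(1+s)^{-t-1}W^t$ and $K_sW=(1+s)K_s-sI$.

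(b) The matrix $A$ has $M-1$ positive singular values, and $\|A\|_F^2\le2M$. By Cauchy–Schwarz, $(M-1)\tau^2\ge\|G\|_F^2\ge(M-1)^2/(2M)$. This gives the first two claims. Next, $\ker A^\top=\operatorname{span}(\pi)$, and the component of $\mathbf 1/\sqrt M$ orthogonal to $\pi$ has length $\chi/\rho$. The last claim follows from $\operatorname{SE}(W)=\|A^\top\mathbf 1\|/\sqrt M$.

(c) Multiplying $AK_s=s(I-K_s)$ by $G$ gives $(I-J)K_s=sG(I-K_s)$. Since $\Pi K_s=\Pi$ and $(I-\Pi)J=0$, we obtain
$$G=\{s^{-1}(I-J)+G\}K_s,\qquad K_s=\Pi+s(I-\Pi)G(I-K_s).$$
The first identity and (A.1) bound $\|GHW\|$. The second gives $\|K_s\|\le\rho+(1+\|K_s\|)/2$, so $\|K_s\|\le3\rho$. Using it again,
$$\|K_s\|_F\le\rho+2\rho\|G\|_F/\tau\le3\rho\|G\|_F/\tau.$$
Finally, $s\le1$, so $0\le K_sW\le2K_s$ entrywise. ∎

The next lemma uses a standard argument for paracontractions; compare Fullmer and Morse (2018).

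**Lemma 2.** *If $W$ is connected, $0\preceq\alpha H_m\preceq I_p$ and $\sum_m\pi_mH_m\succ0$, then $(I-\alpha H)W$ has spectral radius less than one.*

*Proof.* The matrix is nonexpansive in the norm $\max_m\|x_m\|$. Suppose $(I-\alpha H)Wx=\lambda x$ for a complex $x$, with $|\lambda|=1$ and $\max_m\|x_m\|=\|x_{m_0}\|=1$. Whenever $\|x_m\|=1$, equality holds throughout
$$1=\|(I_p-\alpha H_m)(Wx)_m\|\le\|(Wx)_m\|\le1.$$
Hence $H_m(Wx)_m=0$, and $x_k=(Wx)_m=\lambda x_m$ for every $k$ with $w_{mk}>0$. By induction, $H_kx_{m_0}=0$ for all $k$ reachable from $m_0$. These clients form a closed set, which must contain the support of the unique stationary distribution. Thus $\sum_k\pi_kH_kx_{m_0}=0$, a contradiction. ∎

The following proof splits (A.2) into a consensus part and a disagreement part. For symmetric $W$, this splitting appears in Versini et al. (2026).

**Lemma 3.** *Let $W$ be connected, $0<R\le R'\le\infty$ and $\mu,\beta>0$. Suppose the losses are twice continuously differentiable with $0\preceq\alpha\ddot{\mathcal L}_m\preceq I_p$ on $\mathcal B(\vartheta,R')$. Suppose that whenever $H_m=\ddot{\mathcal L}_m(\theta_m)$ with all $\theta_m\in\mathcal B(\vartheta,R)$,*
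$$\sum_m\pi_mH_m\succeq\mu I_p,\qquad\|\Pi HW\|\le\beta,\qquad\alpha\|GHW\|\le\frac{\mu}{2\beta}.\tag{A.3}$$
*Put $\mathcal D=\|\Pi g(\vartheta)\|/\beta+\alpha\|Gg(\vartheta)\|$. If $20\beta\mathcal D\le\mu R$, there is a stable solution with*
$$\tfrac25\mathcal D\le\|\widehat\theta^*-I^*\vartheta\|\le5\beta\mathcal D/\mu.$$
*NGD converges linearly to it from all initial values in $\mathcal B(\vartheta,R'/2)$.*

*Proof.* **Step 1: the linear equation.** Let $H$ satisfy (A.3), and suppose $Ad=-\alpha(f+HWd)$. Write $d_\perp=(I-J)d$. Multiplication by $G$ and by $\Pi$ gives
$$d_\perp=-\alpha Gf-\alpha GHWd,\qquad\Pi HWd=-\Pi f.\tag{A.4}$$
For every $x$ we have $\|\Pi HWJx\|\ge\mu\|Jx\|$. Hence $\beta\ge\mu$ and $\mu\|Jd\|\le\|\Pi f\|+\beta\|d_\perp\|$. Since $Jd$ and $d_\perp$ are orthogonal,
$$\|d\|\le\frac{\|\Pi f\|+\sqrt2\beta\|d_\perp\|}{\mu}\le\frac{\|\Pi f\|+\sqrt2\beta\alpha\|Gf\|}{\mu}+\frac{\|d\|}{\sqrt2}.$$
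Therefore $\|d\|\le5(\|\Pi f\|+\beta\alpha\|Gf\|)/\mu$. Taking $f=0$ shows that $A+\alpha HW$ is invertible. In the other direction, (A.4) gives $\|\Pi f\|\le\beta\|d\|$ and $\alpha\|Gf\|\le\frac32\|d\|$.

**Step 2: existence.** The conditions (A.3) are convex in $H$, so $H(d)$ satisfies them when $\|d\|\le R$. By Step 1, the continuous map $d\mapsto-\alpha\{A+\alpha H(d)W\}^{-1}g(\vartheta)$ sends the ball of radius $5\beta\mathcal D/\mu\le R/4$ into itself. Brouwer's theorem gives a solution of (A.2), and Step 1 gives both bounds.

**Step 3: convergence.** Use the norm $\max_m\|x_m\|$, and let $\mathcal U$ be the ball of radius $3R'/4$ about $\widehat\theta^*$. All blocks of points in $\mathcal U$ lie in $\mathcal B(\vartheta,R')$. Hence the NGD map is nonexpansive on $\mathcal U$ and preserves it. By Lemma 2, its Jacobian at $\widehat\theta^*$ has spectral radius below one. Thus all orbits that come within some $\epsilon>0$ of $\widehat\theta^*$ converge to it linearly.

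If the orbit of $x\in\mathcal U$ converges to $\widehat\theta^*$, nonexpansiveness shows that the same holds for every point of $\mathcal U$ within $\epsilon/2$ of $x$. Chaining along segments from $\widehat\theta^*$ covers $\mathcal U$, which contains the stated initial values. ∎

Under (C1), put $\xi_m=\dot{\mathcal L}_m(\theta_0)-b_m$, let $\xi$ stack the $\xi_m$, and take $\Lambda_m=n^{-1}\sum_{i\in\mathcal S_m}F(Z_i)$. Since $E\Lambda_k\Lambda_l\le C_0^2$, every deterministic nonnegative $T$ satisfies
$$E\|T\Lambda W\|_F^2\le C_0^2\|TW\|_F^2.\tag{A.5}$$

**Lemma 4.** *Assume (C1). Let $\nu$ be a deterministic probability vector with $M\|\nu\|^2=O(1)$ and $\Omega_\nu=\sum_m\nu_m\Omega_m\succeq\lambda_0I_p/2$. Put $r_0=\min\{r,\lambda_0/(8C_0)\}$. With probability tending to one,*
$$\sum_m\nu_m\ddot{\mathcal L}_m(\theta_m)\succeq\lambda_0I_p/4\quad\text{for all }\theta_1,\dots,\theta_M\in\mathcal B(\theta_0,r_0).$$
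*If also $\sum_m\nu_mb_m=0$, then with probability tending to one $\sum_m\nu_m\mathcal L_m$ has a unique minimizer $\widehat\theta_\nu$, at which its gradient vanishes. Moreover,*
$$\widehat\theta_\nu-\theta_0=-\Omega_\nu^{-1}\sum_m\nu_m\xi_m+O_p(N^{-1})=O_p(N^{-1/2}).$$

*Proof.* The $\nu$-weighted sums of $\xi_m$, $\ddot{\mathcal L}_m(\theta_0)$ and $\Lambda_m$ have variances $O(\|\nu\|^2/n)=O(1/N)$. By the Lipschitz condition, the smallest eigenvalue in the first claim is at least $\lambda_0/2-r_0C_0-o_p(1)$. If $\sum_m\nu_mb_m=0$, the gradient at $\theta_0$ is $O_p(N^{-1/2})$. Convexity and the first claim give a unique minimizer within $O_p(N^{-1/2})$ of $\theta_0$. A Taylor expansion of the gradient completes the proof. ∎

**Lemma 5.** *Assume (C1), let $\vartheta=\theta_0+O_p(N^{-1/2})$, and write $g=g(\vartheta)$.*

*(a) For deterministic $M\times M$ matrices $T$, we have $\|Tg\|\le\|Tb\|+O_p(\|T\|_F/\sqrt n)$.*

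*(b) Suppose $W$ is connected, $\rho=O(1)$, $\alpha\|G\|_F\to0$, $\sum_m\pi_m\Omega_m\succeq\lambda_0I_p/2$, and $\|\Pi g\|+\alpha\|Gg\|=o_p(1)$. Then NGD converges as in Theorem 2(a), and*
$$\|\widehat\theta^*-I^*\vartheta\|=O_p(1)\,(\|\Pi g\|+\alpha\|Gg\|).$$

*Proof.* (a) Independence gives $E\|T\xi\|^2\le C_0^2\|T\|_F^2/n$. Also,
$$\|g-b-\xi\|\le\|\Lambda\|_F\|\vartheta-\theta_0\|=O_p(n^{-1/2}).$$

(b) Apply Lemma 3 with $R=r_0/2$, $R'=2r/3$, $\mu=\lambda_0/4$ and $\beta=\|\Pi\Lambda W\|$. By (A.5), $\beta=O_p(1)$. By Lemma 1(b),
$$\alpha\max_m\Lambda_m\le\alpha\|\Lambda\|_F=O_p(\alpha\sqrt M)=o_p(1).$$
By Lemma 1(c) and (A.5), uniformly over all $H$ with $\|H_m\|\le\Lambda_m$,
$$\alpha\|GHW\|\le3\alpha\rho\tau\|K_s\Lambda W\|_F=O_p(\rho^2\alpha\|G\|_F)=o_p(1).$$
Lemma 4 and (A.1) give the other two conditions in (A.3). Finally, $\beta\mathcal D=\|\Pi g\|+\beta\alpha\|Gg\|=o_p(1)$. Thus Lemma 3 applies with probability tending to one. ∎

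## APPENDIX B. PROOFS OF THE MAIN RESULTS

### B.1. Proof of Theorem 1

Apply Lemma 3 with $R=R'=\infty$ and $\beta=L\rho$. By (A.1), $\|\Pi HW\|\le\beta$. By Lemma 1(c), $\|GHW\|\le L\tau\min\{\|W\|,18\rho^2\}$. Hence (2.2) gives (A.3). It also gives $\alpha L\le1$, since $\tau\ge1/2$. Global convergence implies uniqueness, so the solution does not depend on $\vartheta$. ∎

We now verify the comparison with WHW. At $\widehat\theta_{\rm ge}$ we have $Jg=0$, so $\|\Pi g\|\le\chi\|g\|$, and Lemma 1(b) gives (2.3). Put $\epsilon=\tau\operatorname{SE}(W)$. The same lemma gives $\chi\le\rho\epsilon$, and hence $\rho\le(1-\epsilon^2)^{-1/2}$ if $\epsilon<1$.

Their Theorem 2 concerns least squares with irreducible $W$. The local Hessians satisfy $H_m\preceq\kappa_2I_p$ and $M^{-1}\sum_mH_m\succeq\kappa_1I_p$, and they assume
$$\tau\{\alpha\kappa_2\|W\|+\operatorname{SE}(W)\}<\kappa_1/(4\kappa_2\|W\|).$$
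Then $\rho<1.04$ and $\sum_m\pi_mH_m\succeq(\kappa_1-\kappa_2\chi)I_p\succeq0.7\kappa_1I_p$. With $L=\kappa_2$ and $\mu=0.7\kappa_1$, the left side of (2.2) is at most $2.08/2.8<1$. In their notation, $\|g\|/\sqrt M\le\widehat{\operatorname{SE}}(\widehat\Sigma_{xx})\|\widehat\theta_{\rm ols}\|+\widehat{\operatorname{SE}}(\widehat\Sigma_{xy})$, which gives their bound.

Their Theorem 3 assumes $\kappa_3I_p\preceq\ddot{\mathcal L}_m\preceq\kappa_4I_p$, $\|(I-J)W\|\le\varrho<1$, and
$$\alpha\kappa_4\|W\|+\operatorname{SE}(W)<(1-\varrho)\kappa_3/(2\kappa_4).$$
Then $\|Ax\|\ge(1-\varrho)\|x\|$ for $x\perp\mathbf 1$, so $W$ is connected and $\tau\le1/(1-\varrho)$. With $L=\kappa_4$ and $\mu=\kappa_3$, the left side of (2.2) is at most $(1-2\epsilon)(1-\epsilon^2)^{-1/2}\le1$. Strong convexity gives $\|g(\widehat\theta_{\rm ge})\|\le(1+\kappa)\|g(\theta_0)\|$, which gives their bound.

### B.2. Proof of Theorem 2 and Corollary 1

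For connected $W$, put $B=\Pi-J+\alpha G$. The matrices $\Pi-J$ and $G$ have orthogonal ranges, and $Jb=0$. Hence
$$\mathcal R=\|B\|_F^2+n\|Bb\|^2.$$
Write $g=g(\widehat\theta_{\rm ge})$ and $\delta=\widehat\theta_{\rm ge}-\theta_0$. By Lemma 4, $Jg=0$ and $\|\delta\|\le r/2$ with probability tending to one. We work on this event.

**Part (a).** We have $\|\sum_m\pi_m\Omega_m-\bar\Omega\|\le C_0\chi\to0$. By Lemma 5(a),
$$\|\Pi g\|+\alpha\|Gg\|\le\sqrt2\|Bg\|=O_p(\sqrt{\mathcal R/n}).$$
Lemma 5(b) proves the claim, because $N/M=n$.

**Part (b).** Now $W$ is arbitrary. Put
$$K=K_\alpha,\qquad\Psi=K-J,\qquad\Gamma=\|\Psi\|_F^2,\qquad\mathcal R'=\Gamma+n\|\Psi b\|^2.$$
Since $K$ is invertible and $M\ge2$, we have $\Gamma>0$. All constants below depend only on $(p,r,C_0,\lambda_0)$.

**Step 1: a lower bound for every stable solution.** Let $d=\widehat\theta^*-I^*\widehat\theta_{\rm ge}$. If $\|d\|>r/2$, then $n\|d\|^2>r^2/4$ and there is nothing to prove. Otherwise $\|H_m(d)\|\le\Lambda_m$. Multiplying (A.2) by $K/\alpha$ gives $(I-K)d=-\Psi g-KH(d)Wd$. By (A.1),
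$$\|\Psi g\|\le\Theta\|d\|,\qquad\Theta=1+\|K\|_F+\|K\Lambda W\|_F.\tag{B.1}$$
The variable $\Theta$ does not depend on the choice of stable solution. Since $\alpha\le1$, Lemma 1(a) and (A.5) give $E\Theta^2\le C(1+\Gamma)$.

**Step 2: the size of $\Psi g$.** Let $\boldsymbol\Omega$ and $\mathbf V$ be the $Mp\times p$ matrices that stack $\Omega_m$ and $\ddot{\mathcal L}_m(\theta_0)-\Omega_m$. Then
$$g=b+\xi+\boldsymbol\Omega\delta+\mathbf V\delta+\eta,\qquad\|\eta\|\le\|\Lambda\|_F\|\delta\|^2=o_p(n^{-1/2}).$$
We have $\|\boldsymbol\Omega\|\le C_0\sqrt M$, and independence gives $E\|\Psi\mathbf V\|_F^2\le C\Gamma/n$. By Lemma 4, $\delta=-\bar\Omega^{-1}\bar\xi+O_p(1/N)$, where a bar denotes the average of the blocks. Therefore
$$\Psi g=\Psi b+T\xi+o_p(\sqrt{\Gamma/n}),\qquad\text{where }Tx=\Psi(x-\boldsymbol\Omega\bar\Omega^{-1}\bar x).$$
The deterministic $Mp\times Mp$ matrix $T$ satisfies $T(I-J)=\Psi\otimes I_p$, because $\Psi J=0$. Hence $\|T\|_F^2\ge\Gamma$.

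Let $Y=\|\Psi b+T\xi\|^2$. By (C3),
$$EY\ge\|\Psi b\|^2+\lambda_0\|T\|_F^2/n.$$
For independent centred vectors $y_i$, expansion of the fourth power gives $E\|\sum_iy_i\|^4\le3\{\sum_i(E\|y_i\|^4)^{1/2}\}^2$. Applying this to the $N$ summands of $T\xi$ yields $E\|T\xi\|^4\le C\|T\|_F^4/n^2$. Thus $EY^2\le C(EY)^2$. By the Paley–Zygmund inequality, $P(Y\ge EY/2)$ is bounded below. Consequently, for some $c_1>0$ and all large $N$,
$$P(n\|\Psi g\|^2\ge c_1\mathcal R')\ge c_1.$$
By Markov's inequality, $\Theta^2\le C'(1+\Gamma)$ outside an event of probability $c_1/2$. Combining this with (B.1), with probability at least $c_1/3$ every stable solution satisfies
$$n\|d\|^2\ge c_2\,\mathcal R'/(1+\mathcal R').$$

**Step 3: comparison of $\mathcal R'$ and $\mathcal R$.** It remains to show that $\mathcal R'\ge\min\{1,\mathcal R\}/25$. We may assume $\Gamma\le1/25$. If $Ax=0$ and $x\perp\mathbf 1$, then $\Psi x=x$, which forces $x=0$. Thus $W$ is connected. From $\pi^\top\Psi=\pi^\top-\mathbf 1^\top/M$, we get $\chi\le\rho/5\le(1+\chi)/5$, so $\chi\le1/4$.

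Adding $\alpha G(I-K)=(I-J)K$ and $(\Pi-J)(I-K)=JK-J$ gives $B(I-K)=\Psi$. Using also $G\pi=0$, we obtain
$$B(I-J)=(I+B)\Psi,\qquad BJ=\alpha G(J-\Pi^\top).$$
Hence $\|B\|_F\le\sqrt\Gamma+(\frac15+\frac14)\|B\|_F$, so $\|B\|_F\le2\sqrt\Gamma\le2/5$. Moreover, $\|Bb\|=\|(I+B)\Psi b\|\le2\|\Psi b\|$. Thus $\mathcal R\le4\mathcal R'$, which proves (b).

If $\mathcal R\not\to0$, part (b) contradicts efficiency along a subsequence. This completes the proof of Theorem 2. Corollary 1 follows from Lemma 1(b) and $\|G\|_F^2\le M\tau^2$. ∎

### B.3. Proof of Theorem 3

Here $b=0$ and all $\Omega_m$ are equal. Lemma 4 applies with $\nu=\pi$, and $\Pi g(\widehat\theta_\pi)=0$ with probability tending to one. By Lemma 5,
$$\|\widehat\theta^*-I^*\widehat\theta_\pi\|=O_p(\alpha\|G\|_F/\sqrt n)=o_p(n^{-1/2}).$$
Markov's inequality over the choice of $m$ gives $\widehat\theta^{(m)}-\widehat\theta_\pi=o_p(N^{-1/2})$.

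By Lemma 4, the leading term of $\sqrt N(\widehat\theta_\pi-\theta_0)/\rho$ is a weighted sum of i.i.d. centred vectors with covariance $V$. An observation on client $k$ has weight $\pi_k\sqrt{M/n}/\rho$. The squared weights sum to one and their maximum vanishes, so the Lindeberg–Feller theorem applies. ∎

### B.4. Proof of Proposition 1

**Part (a).** The matrix $W$ is circulant, irreducible and doubly stochastic. Hence $\chi=0$, and the positive singular values of $A$ are $|1-\lambda_j|$ for $1\le j<M$, where
$$\lambda_j=D^{-1}\sum_{k=1}^De^{\mathrm ikx},\qquad x=2\pi j/M.$$
In this part only, $\pi$ denotes the usual constant. By symmetry, take $j\le M/2$. Clearly $|1-\lambda_j|\le\min\{2,Dx\}$. If $Dx\le\pi/2$, then $\operatorname{Im}\lambda_j\ge Dx/\pi$.

Otherwise, choose $k_0\le D$ with $k_0x\in[\pi/2,\pi]$, and put $f(k)=|1-e^{\mathrm ikx}|$. Summing $f(k)+f(|k-k_0|)\ge f(k_0)\ge\sqrt2$ over $1\le k\le D$ gives $3\sum_kf(k)\ge\sqrt2D$. Hence $\operatorname{Re}(1-\lambda_j)=\sum_kf^2(k)/(2D)\ge1/9$.

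Thus $|1-\lambda_j|\asymp\min\{1,Dj/M\}$. Summing the inverse squares proves (a).

**Part (b).** Put $t_0=\lceil2\log_2M\rceil$, $\phi=D/(D-1)$ and $M'=M-4t_0-1$. Label the neighbours of each client $1,\dots,D$ in the order sampled. A walk with transition matrix $W$ follows a uniformly random word of labels. For two independent words of length $t$, let $k$ be the length of their longest common suffix. Then $E(k+1)=\sum_{j=0}^tD^{-j}\le\phi$.

Fix the words of at most four walks of length at most $t_0$. Run the walks one after another, revealing edges only when needed. A *draw* is a random starting point or a newly revealed edge. Given the past, a draw hits any specified client with probability at most $1/M'$. Call it a *repeat* if it hits a client already visited. The probability of at least $j$ repeats is $O\{(t_0^2/M)^j\}$. The number of components of the revealed graph is at least the number of walks minus the number of repeats, when all starting points are drawn.

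**Step 1: two walks from the same fixed client.** Let their words $\mathsf a\ne\mathsf a'$ have length $t\le t_0$. With no repeat, they end at different clients. With exactly one repeat, the revealed graph is a tree plus one edge. That edge sends some prefix $\mathsf u$ to the client whose word in the tree is $\mathsf v$. The endpoint of a word is found by replacing an initial $\mathsf u$ by $\mathsf v$ for as long as possible.

If $\mathsf v$ is a prefix of $\mathsf u$, each replacement is injective and shortens the word by a fixed amount. Distinct words of equal length then have distinct endpoints. Otherwise neither is a prefix of the other, and at most one replacement occurs. Equal endpoints then require $\{\mathsf a,\mathsf a'\}=\{\mathsf{uz},\mathsf{vz}\}$ for a common suffix $\mathsf z$. There are $k+1$ choices of $\mathsf z$, each with probability at most $1/M'$.

The two words coincide with probability $D^{-t}$. Summing over the starting client gives, uniformly in $t\le t_0$,
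$$E\|W^t\|_F^2\le MD^{-t}+\phi+o(1).\tag{B.2}$$

**Step 2: independent uniform starts.** Let $\nu^\top=\mathbf 1^\top W^{t_0}/M$ and $Y=M\|\nu\|^2=\|JW^{t_0}\|_F^2$. Given $W$, two walks of length $t_0$ end together with probability $Y/M$.

For $0\le j\le k$, consider the event that the first repeat is the second walk hitting, at step $t_0-j$, the position of the first walk at that step. These events are disjoint, each has probability at least $\{1-o(1)\}/M$, and each forces equal endpoints. Thus $EY\ge\phi-o(1)$.

For $EY^2$, run two pairs of walks. Both pairs ending together requires at least two repeats. With exactly two, each pair forms its own component and is joined by a single repeat. Its first walk is then a simple path, and its second walk must follow that path from the repeat to the end. So the repeat occurs at one of the $k+1$ steps just described, with the specified target. Hence
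$$EY^2\le\phi^2(M/M')^2+O(t_0^6/M),$$
and $Y=\phi+o_p(1)$.

Three walks ending together also requires two repeats. Thus $E\sum_m\nu_m^3=O(t_0^4/M^2)$, which gives $\max_m\nu_m=o_p(M^{-1/2})$.

**Step 3: conclusion.** Let $\epsilon=\|(I-J)W^{t_0}\|_F$. By (B.2), $E\epsilon^2=E\|W^{t_0}\|_F^2-EY\to0$. Work on the event $\epsilon\le1/2$.

Since $(I-J)W^t=\{(I-J)W\}^t$ for $t\ge1$, the series $Z=\sum_{t\ge0}(I-J)W^t$ converges, and $ZA=I-J$. Hence $W$ is connected and $G=ZAG$. As $AG$ is an orthogonal projection, (B.2) gives
$$\|G\|_F\le\|Z\|_F\le2\sum_{t<t_0}\|W^t\|_F=O_p(\sqrt M).$$
Finally, $\pi^\top-\nu^\top=\pi^\top(I-J)W^{t_0}$, so $\|\pi-\nu\|\le\epsilon\|\pi\|$. The claims about $\chi$ and $\max_m\pi_m$ now follow from Step 2. ∎

### B.5. Proof of Theorem 4

We use the following result (Davidson and Szarek, 2001, Theorem II.13). For a $k\times l$ standard Gaussian matrix with $k\ge l$, all singular values lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

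The assumptions imply $p\to\infty$. Let $\mathcal X$ be the $N\times Mp$ block diagonal matrix of the local designs. The cited result gives $\|\mathbf X^\top\mathbf X/N-I_p\|=o_p(1)$. With $t=2\sqrt p$ and a union bound, it also gives $\|\mathcal X\|^2\le16p$ with probability tending to one.

Take $c_0\le1/(96C_1^2)$. Then $\alpha\|\mathcal X\|^2/n\le32c_0\le1$, and the $\pi$-weighted Hessian is at least $\mathbf X^\top\mathbf X/(C_1N)$. Lemma 2 gives numerical convergence. Below, inequalities hold with probability tending to one, and constants depend only on $C_1$. Put $a=\alpha\|G\|_F$ and $q=M\pi$, and let $m(i)$ be the client holding observation $i$.

**Step 1: reduction to two norms.** Let $e=\widehat\theta^*-I^*\theta_0$, with block average $\bar e$, and let $z=\varepsilon-\mathcal XWe$. The fixed point equation is $Ae=\alpha\mathcal X^\top z/n$. Put $Q=\operatorname{diag}(q_{m(i)})$ and $y=Qz$. Multiplication by $\Pi$ and by $G$ gives
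$$\mathbf X^\top y=0,\qquad(I-J)e=\alpha\,\Xi y/n,\qquad\text{where }\Xi=G\mathcal X^\top Q^{-1}.$$
Substituting $We=e-Ae$ into the definition of $z$ gives
$$Uy=\varepsilon-\mathbf X\bar e,\qquad U=(I+S)Q^{-1},\qquad S=\alpha\mathcal X(G-I)\mathcal X^\top/n.$$
Since $\|G-I\|\le3\tau$, we have $\|S\|\le48c_0$. Hence $\|U\|\le2C_1$ and $x^\top Ux\ge\|x\|^2/(2C_1)$ for all $x$.

Let $P$ be the orthogonal projection onto the column space of $\mathbf X$, and put $P_\perp=I-P$. Then
$$y=P_\perp y,\qquad P_\perp UP_\perp y=P_\perp\varepsilon,\qquad\mathbf X(\theta_0+\bar e-\widehat\theta_{\rm ols})=-PUy.$$
Given $\mathbf X$, the vector $y$ is therefore centred and uncorrelated with $\widehat\theta_{\rm ols}$. Its covariance lies between two positive constant multiples of $\sigma^2P_\perp$. The risk of $\widehat\theta_{\rm ols}$ is $\{1+o_p(1)\}\sigma^2p/N$. It follows that
$$\mathcal E\asymp_pT_1^2+T_2^2,\qquad T_1^2=\frac{\|PUP_\perp\|_F^2}{p},\qquad T_2^2=\frac{\alpha^2\|\Xi P_\perp\|_F^2}{np}.$$

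We use two elementary facts. First, $E\|X_iX_i^\top-I_p\|_F^2=p(p+1)$. Second, by Chebyshev's inequality, $\sum_ih_i\|X_i\|^2=\{1+o_p(1)\}p\sum_ih_i$ for deterministic $h_i\ge0$.

**Step 2: the term $T_1$.** We have $EU=\operatorname{diag}(u_{m(i)})$. The matrix $U_0=EU-\bar uI$ has trace zero and $\|U_0\|_F^2=Nv^2$. The two facts give
$$\|PU_0\|_F^2=\{1+o_p(1)\}pv^2,\qquad\|PU_0P\|_F^2=O_p(v^2p^2/N).$$
Hence $\|P(EU)P_\perp\|_F=\{1+o_p(1)\}v\sqrt p$.

Since $\operatorname{var}(X_i^\top X_j)\le2p$ and $\|G-I\|_F\le4\|G\|_F$, we have $E\|U-EU\|_F^2\le Cpa^2$. Also, $\|P(U-EU)\|_F\le\sqrt p\,\|U-EU\|\le Cc_0\sqrt p$. Therefore, for some $\zeta=O_p(1)$,
$$|T_1-v|\le v/2+\min\{\zeta a,\,C_2c_0\}.\tag{B.3}$$

**Step 3: the term $T_2$.** Column $i$ of $\Xi$ is $q_{m(i)}^{-1}G_{\cdot m(i)}\otimes X_i$, so $\|\Xi\|_F^2\asymp np\|G\|_F^2$. Moreover, $\|\Xi P\|_F^2\le2\|\Xi\mathbf X\|_F^2/N$.

The matrix $\Xi\mathbf X$ has mean $n(Gq^{-1})\otimes I_p$, where $q^{-1}$ is the entrywise reciprocal. Its total variance is at most $Cnp^2\|G\|_F^2$. Thus
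$$\frac{\alpha^2\|\Xi P\|_F^2}{np}\le\frac{4\alpha^2\|Gq^{-1}\|^2}{M}+o_p(a^2).$$
Let $\operatorname{sd}$ denote the standard deviation across clients. The entries of $q$ have mean one and lie in $[C_1^{-1},C_1]$, so $\operatorname{sd}(q^{-1})\asymp\operatorname{sd}(q)=\chi$. Also, $|u_m-q_m^{-1}|\le3C_1c_0$. Since $Gq=0$,
$$\|Gq^{-1}\|\le\tau\|q^{-1}-q\|\le C\tau\sqrt M\chi\le C'\tau\sqrt M(v+c_0).$$
Consequently,
$$c_3a^2-C_3(\alpha\tau)^2(v+c_0)^2\le T_2^2\le C_3a^2.\tag{B.4}$$

**Step 4: conclusion.** The upper bound $T_1^2+T_2^2=O_p(v^2+a^2)$ follows from (B.3) and (B.4). For the lower bound, note that $\alpha\tau\le\min\{a,1\}$. Choose $v_0>0$ with $8C_3v_0^2\le c_3$. Then decrease $c_0$ so that $c_0\le v_0$ and $C_2c_0\le v_0/4$.

If $v\le v_0$, then (B.4) gives $T_2^2\ge c_3a^2/2$, and (B.3) gives $v\le2T_1+2\zeta a$. If $v>v_0$, then (B.3) gives $T_1\ge v/4$, and (B.4) gives $c_3a^2\le T_2^2+4C_3v^2$. In both cases, $v^2+a^2=O_p(T_1^2+T_2^2)$. This proves the theorem.

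Finally, $|v-\operatorname{sd}(q^{-1})|\le4C_1ap/(n\sqrt M)$. If $p=O(\sqrt{nN})$, the right side is $O(a)$, so $v^2+a^2\asymp\chi^2+a^2$, as claimed in Section 2.5. ∎
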